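# Sparse Blind Deconvolution through a Short Window: Two Thresholds for Structured Optima

Claude

*Autonomous unpublished manuscript*

## Abstract

Short-and-sparse blind deconvolution asks for a kernel of length $k$, given its convolution with an unknown sparse signal. Zhang, Kuo and Wright minimize a whitened $\ell^4$ objective built from length-$k$ windows of the observation, and show that its deep local minima are near shift truncations of the kernel. We ask how short the window can be before this structure disappears. For a kernel drawn uniformly from the sphere and windows of length $n$, we find two thresholds: (i) the shift truncations become approximate *local* minima at $n\asymp k^{1/3}$, where the objective first has as many coefficients as the kernel has entries, and (ii) they become the *global* minima only at $n\asymp(k\log k)^{1/3}$. Between the thresholds a pure tone has a smaller objective value than every shift truncation, and all global minimizers are nearly orthogonal to all shift truncations. Above the second threshold the local minima can be assembled into the whole kernel.

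## 1 Introduction

In sparse blind deconvolution one observes
$$y=a_0\circledast x_0\in\mathbb R^m$$
and seeks the kernel $a_0\in\mathbb R^k$, knowing only that $x_0$ is sparse. The model is used for neural recordings, microscopy and image blur. A shift of one factor can be undone by the opposite shift of the other, so nonconvex formulations have many local optima.

Zhang, Kuo and Wright [ZKW18] showed that these optima are informative. They cut $y$ into windows of length $k$, whiten the windows, and look for the direction with the largest fourth moment. Under an incoherence condition, every sufficiently deep local optimum is close to a preconditioned *shift truncation* of $a_0$.

A shift truncation is only a fragment of the kernel, and a fragment fits in a window shorter than the kernel. This suggests a question.

> If the windows have length $n\ll k$, are the optima still fragments of the kernel? How small can $n$ be?

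The question arises whenever the kernel length is underestimated, or only short-range statistics of $y$ are kept. We answer it for a generic kernel, up to constant factors in $n$.

| Window length | Fragments of length $n$ | Global minimizers |
|---|---|---|
| $n^3\ll k$ | a typical one has no stationary point nearby | nearly orthogonal to all fragments |
| $k\ll n^3\ll k\log k$ | each is near a local minimizer | nearly orthogonal to all fragments |
| $k\log k\ll n^3$ | each is near a local minimizer | near fragments |

The middle regime comes from the convolution structure. At a pure tone, the contributions of overlapping fragments are strongly correlated, and the objective fluctuates $\sqrt n$ times more than at a typical point. The best frequency gains a further factor $\sqrt{\log k}$. Tones therefore overtake the fragments while the fragments are still locally stable.

### 1.1 Related Works

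Deconvolution by maximizing a fourth moment goes back to [Wig78, SW90]. Its stationary points for filters too short to invert the kernel were characterized in [RM99]. Shift truncations were identified as local optima in [ZLK+17], and the objective studied here is that of [ZKW18]. Later guarantees use a variable at least as long as the kernel [KLZW19], or treat invertible kernels [SD21]. Autocorrelation methods [BBL+19] use lags up to the full signal length.

The coherence argument of [ZKW18] does not reach our range: its benign region is empty for $n\ll k^{3/5}$ (Section 3.1).

Our objective is a fourth-order tensor with about $k$ components in dimension $n$. Tight frames of constant redundancy are treated in [QZL+20]. The closest result is that of Ge and Ma [GM17], for *independent* Gaussian components and $k\le n^2/\mathrm{polylog}\,n$. They show that local optima slightly better than a random guess lie within $\tilde O(\sqrt{k/n^3})$ of the components. This error bound already points to the exponent $1/3$. Our components are overlapping pieces of one sequence, we allow $k$ of order $n^3$ and beyond, and we must locate the logarithm exactly to separate the two thresholds.

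That logarithm is a fourth-order analogue of the one in the norm of a random Toeplitz matrix [Mec07, SV13]. The general bound of [Boe24] for tensors with independent entries has a factor $\log^2n$ where we need $\sqrt{\log n}$, so we argue directly.

The proof borrows several devices: grouping coordinates by magnitude [FKS89], separating large and small summands [ALPT10], and splitting windows into independent families [ZKW18]. The delocalization step in Section 3.4 combines symmetry with Lipschitz concentration. A similar device appears, for another problem, in [HC26].

### 1.2 Assumptions and Notations

Fix $\delta\in(0,1/4)$. Throughout, $k^\delta\le n\le k^{1-\delta}$ and $k$ is sufficiently large. Positive constants $C,c$ depend only on $\delta$ and may change between occurrences. *With high probability* means with probability at least $1-k^{-c}$.

The kernel is $a_0=g/\|g\|$ with $g\sim\mathcal N(0,I_k)$. The entries of $x_0$ are independent, and each is the product of a $\mathrm{Ber}(\theta)$ variable and an independent standard Gaussian, with $0<\theta<1$.

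Vectors are extended by zero to sequences on $\mathbb Z$. We write $(\mathrm{sh}_jw)_t=w_{t-j}$, $\ \hat w(\omega)=\sum_tw_te^{2\pi i\omega t}$ and $\mathcal P_{\mathbb S}[w]=w/\|w\|$. The norm $\|\cdot\|$ is the Euclidean or operator norm. Spectral flatness is measured by
$$\|w\|_\flat=\Big(\int_0^1|\hat w|^4\Big)^{1/4}=\Big(\sum_l\langle w,\mathrm{sh}_lw\rangle^2\Big)^{1/4}.$$
For $w\in\mathbb R^n$ we have $\|w\|\le\|w\|_\flat\le n^{1/4}\|w\|$.

A quartic form $Q(w)$ is identified with its symmetric four-linear form $Q(w^1,\dots,w^4)$. Its norm $\|Q\|$ is the supremum of $|Q(w^1,\dots,w^4)|$ over unit arguments. By polarization this is comparable to $\sup_{\|w\|=1}|Q(w)|$. Finally, $\mathcal B$ is the ball of radius $3$ in $\mathbb R^n$.

## 2 Problem Formulation and Main Results

The objectives below are scale invariant, so we replace $a_0$ by $g$. Its shift truncations of length $n$, or *fragments*, are
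$$b_j=(g_{j+1},\dots,g_{j+n})^T,\qquad u_j=\mathcal P_{\mathbb S}[b_j],\qquad -n<j<k.$$
Let $\ell_j$ be the number of kernel entries in $b_j$. The fragment is *full* if $\ell_j=n$. All but $2n-2$ fragments are full.

Let $A_0$ be the $n\times(n+k-1)$ matrix with columns $b_j$, and let $A=(A_0A_0^T)^{-1/2}A_0$. Let $Y\in\mathbb R^{n\times m}$ have columns $(y_{i+1},\dots,y_{i+n})^T=\sum_jx_0(i-j)\,b_j$. We minimize
$$\psi(q)=-\frac1{4m}\big\|Y^T(YY^T)^{-1/2}q\big\|_4^4\qquad\text{or}\qquad\varphi(q)=-\frac14\|A^Tq\|_4^4$$
over $\mathbb S^{n-1}$. For $n=k$ these are the finite-sample and asymptotic objectives of [ZKW18]. In our range, preconditioning changes directions by at most $k^{-c}$ (Lemma A.1), so we compare optima directly with the $u_j$.

It is convenient to rescale both objectives to a *depth*:
$$F_\varphi(q)=\frac{k^2}{n^2}\Big(-4\varphi(q)-\frac3k\|q\|^4\Big),$$
$$F_\psi(q)=\frac{k^2}{n^2}\Big(\frac{\theta\,\big(-4m^2\psi(q)-3\|q\|^4\big)}{3(1-\theta)}-\frac3k\|q\|^4\Big).$$
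Minimizing an objective on the sphere is the same as maximizing its depth.

All results hold for $(f,F)=(\varphi,F_\varphi)$. They also hold for $(f,F)=(\psi,F_\psi)$ when
$$m\ge\frac{k^6}{\theta(1-\theta)^2}.\tag{2.1}$$
They are governed by two parameters,
$$\rho=\sqrt{k/n^3},\qquad\Delta=\sqrt{k\log k/n^3}.$$

### 2.1 Global Minima

A *strict saddle* is a stationary point at which the Riemannian Hessian of $f$ has a negative eigenvalue.

**Theorem 2.1 (Threshold for Global Minima).** *With high probability the following hold.*

*(a) Every stationary point of $f$ of depth $\lambda\ge C(\Delta+k^{-c})$ is a strict saddle or lies within $C(\Delta+k^{-c})/\lambda$ of some $\pm u_j$. Every global minimizer lies within $C\Delta+k^{-c}$ of some $\pm u_j$.*

*(b) Some tone $\mathcal P_{\mathbb S}[(\cos\omega t)_{t=1}^n]$ has depth at least $c\Delta-k^{-c}$. Every global minimizer $\bar q$ satisfies*
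$$\max_j|\langle\bar q,u_j\rangle|\le C\Delta^{-1}+C(\log k)^{-1/4}.$$

Thus the largest correlation between a global minimizer and a fragment tends to $1$ when $\Delta\to0$, and to $0$ when $\Delta\to\infty$.

### 2.2 Structured Local Minima

**Theorem 2.2 (Threshold for Local Minima).**

*(a) Suppose $\rho\le c$. With high probability, for every $j$ with $\ell_j\ge n/2$, the function $f$ has a local minimizer $q_j$ with positive definite Riemannian Hessian and*
$$\|q_j-u_j\|+\big|F(q_j)-(\ell_j/n)^2\big|\le C\rho+k^{-c}.$$

*(b) Suppose $\rho\ge1/\log k$, and fix $r\in(0,1)$. For each full fragment, the probability that $f$ has a stationary point within $r\min\{\rho,1\}$ of $u_j$ is at most $Cr^{1/12}+o(1)$.*

Part (b) shows that the distance to the nearest stationary point does not tend to zero when $n^3=O(k)$. It also shows that the error $\rho$ in (a) has the right order near the threshold.

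This threshold matches a parameter count. The function $\varphi$ depends on the kernel only through $n$ autocorrelations of order two and $\binom{n+2}3$ of order four. For $n^3\ll k$ there are fewer such numbers than unknowns.

### 2.3 Assembling the Kernel

Consecutive fragments overlap in $n-1$ entries, so each local minimizer is a good initial point for the next.

> **Algorithm 1 (Assembly from One Fragment).**
>
> **Input:** the form $F$, and a local minimizer $q^{(0)}$ of depth at least $0.9$.
>
> 1. For $i=1,2,\dots$, delete the first entry of $q^{(i-1)}$, append a zero and normalize. From this point iterate $q\mapsto\mathcal P_{\mathbb S}[\nabla F(q)]$, and call the limit $q^{(i)}$. Stop when $F(q^{(i)})<1/2$.
> 2. Do the same in the opposite direction to obtain $q^{(-1)},q^{(-2)},\dots$.
> 3. Output $\bar a=\mathcal P_{\mathbb S}\big[\sum_i\mathrm{sh}_i\,q^{(i)}\big]$.

**Corollary 2.3.** *Suppose $n^3\ge Ck\log k$. With high probability, every global minimizer is an admissible input. For every admissible input, each inner iteration converges linearly, and for some sign and some shift $j$,*
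$$\|\mathrm{sh}_j\bar a\pm a_0\|\le C\rho+k^{-c}.$$

So moments at lags of order $(k\log k)^{1/3}$ determine a generic kernel of length $k$ up to a vanishing error. We do not claim an efficient method for finding $q^{(0)}$.

## 3 Asymptotic Function Landscape

In this section $F=F_\varphi$. We use $F$ only through Proposition 3.1, which Section 4 extends to $F_\psi$.

### 3.1 Spikes and Remainder

Put $v_j=b_j/\sqrt n$, $\ z_j(w)=\langle b_j,w\rangle$ and $\zeta_j(w)=\langle v_j,w\rangle$. The *spikes* of $w$ are the indices in
$$J(w)=\{j:|\zeta_j(w)|>\tau\},\qquad\tau=n^{-1/8}.$$
The variance of $z_j(w)$ is $\sigma_j^2(w)=\sum_{t:\,1\le j+t\le k}w_t^2$. Define the quartic forms
$$W_j=z_j^4-6\sigma_j^2z_j^2+3\sigma_j^4,\qquad S=n^{-2}\sum_jW_j.$$
For fixed arguments, $W_j(w^1,\dots,w^4)$ is the Wick product of the Gaussian variables $z_j(w^i)$. Writing $M_j=\max_i|z_j(w^i)|$, we have, for arguments in $\mathcal B$,
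$$\Big|W_j(w^1,\dots,w^4)-\prod_iz_j(w^i)\Big|\le C(1+M_j^2).\tag{3.1}$$

**Proposition 3.1.** *With high probability the following hold.*

*(i) For every $w\in\mathcal B$ we have $|J(w)|\le18n^{1/4}$. The Gram matrix of $\{v_j\}_{j\in J(w)}$ has norm at most $2$ and is within $k^{-c}$ of its diagonal.*

*(ii) $\|F-S\|\le k^{-c}$.*

*(iii) For $Q\in\{S,F\}$ and all $w^1,\dots,w^4\in\mathcal B$,*
$$\Big|Q(w^1,\dots,w^4)-\sum_{j\in J(w^1)}\prod_i\zeta_j(w^i)\Big|\le C\rho\min\Big\{\sqrt{\log k},\ 1+\min_i\|w^i\|_\flat\Big\}+k^{-c}.\tag{3.2}$$

**Proof.** See Appendices A, C and D. ∎

The two terms in the minimum produce the two thresholds. The remainder has size $\Delta$ in general, but only size $\rho$ if one argument has a flat spectrum. By (i) and (iii), unit vectors satisfy
$$|F(w^1,\dots,w^4)|\le C\big(1+\rho\min\{\sqrt{\log k},\|w^4\|_\flat\}\big).\tag{3.3}$$
Deterministic steps below take place on the events of Proposition 3.1 and Appendix A.

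*Remark.* The benign region of [ZKW18] requires $\|A^Tq\|_4^6\ge10\mu\|A^Tq\|_3^3$, where $\mu$ is the largest off-diagonal entry of $A^TA$ in modulus. This rank-$n$ projection has diagonal entries $O(n/k)$, so $\mu\ge c\sqrt n/k$. Also $\|A^Tq\|_3^3\ge(2k)^{-1/2}$, and (3.3) gives $\|A^Tq\|_4^4\le C(1/k+n^2/k^2)$. Hence that region is empty for $n\ll k^{3/5}$.

### 3.2 Saddle Points

Let $H$ be the matrix $F(q,q,\cdot,\cdot)$. A unit vector $q$ is stationary exactly when $Hq=\lambda q$, and then $\lambda=F(q)$. The Riemannian Hessian of $F$ is the restriction of $4(3H-\lambda I)$ to $q^\perp$.

**Lemma 3.2.** *Let $\eta=C\Delta+k^{-c}$. Let $q$ be a stationary point of depth $\lambda>2\eta$ that is not a strict saddle. Then for some $j$,*
$$\min_\pm\|q\pm u_j\|\le12\eta/\lambda,\qquad\|v_j\|^4\ge\lambda-2\eta.$$

**Proof.** All eigenvalues of $H$ on $q^\perp$ are at most $\lambda/3$, so $\lambda$ is the top eigenvalue of $H$. By (3.2), $H$ is within $\eta$ of
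$$H_0=\sum_{i\in J(q)}\zeta_i^2v_iv_i^T,\qquad\zeta_i=\zeta_i(q).$$
In particular $J(q)$ is nonempty. The nonzero eigenvalues of $H_0$ are those of the matrix $(\zeta_i\zeta_l\langle v_i,v_l\rangle)$, which is within $k^{-c}$ of its diagonal. Hence $\big|\zeta_j^2\|v_j\|^2-\lambda\big|\le2\eta$ for some $j\in J(q)$. As $|\zeta_j|\le\|v_j\|$, the second claim follows.

Since $\|v_j\|>\tau$, Lemma A.1 gives $|\langle v_i,u_j\rangle|\le k^{-c}$ for $i\ne j$. Also $\sum_{i\in J(q)}\zeta_i^2\le2$. Therefore $\|Hu_j-\lambda u_j\|\le4\eta$. The spectral gap bounds the component of $u_j$ in $q^\perp$ by $6\eta/\lambda$. ∎

### 3.3 Pure Tones

**Lemma 3.3.** *With high probability, some tone $w$ has $S(w)\ge c\Delta$.*

**Proof.** Let $D=\lfloor k^{\delta/10}\rfloor$. For $1\le i\le D$, let $w^i$ be the tone of frequency $\omega_i=1+i/D$, and put
$$V_i=S(w^i)/\rho=(kn)^{-1/2}\sum_jW_j(w^i).$$
Summing geometric series gives, for $|l|<n$,
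$$\langle w^i,\mathrm{sh}_lw^{i'}\rangle=\mathbb 1_{i=i'}\,(1-|l|/n)\cos(\omega_il)+O(D/n).$$
Wick's formula gives $\mathbb E\,W_j(w)W_{j'}(w')=24\,\mathrm{Cov}(z_j(w),z_{j'}(w'))^4$. Only $O(n^2)$ overlapping pairs $(j,j')$ involve a fragment that is not full. So
$$\mathbb EV_iV_{i'}=\frac{24}n\sum_{|l|<n}\langle w^i,\mathrm{sh}_lw^{i'}\rangle^4+O(n/k).$$
This lies in $[c,C]$ for $i=i'$ and is $o(1)$ otherwise. Let $Z$ be a centered Gaussian vector with this covariance. By Sudakov's inequality and Gaussian concentration, $\max_iZ_i>t_0+1$ with high probability, where $t_0=c\sqrt{\log k}$.

We now compare $V$ with $Z$. The derivative $\partial V_i/\partial g_t$ is a cubic polynomial in the $g_{t'}$ with $|t'-t|<n$. The kernel of $\sum_jW_j(w^i)$ is the restriction of $\Theta=\sum_{j\in\mathbb Z}(\mathrm{sh}_jw^i)^{\otimes4}$ to $\{1,\dots,k\}^4$. Hence
$$\mathbb E\Big(\frac{\partial V_i}{\partial g_t}\Big)^2\le\frac{96}{kn}\|\Theta(t,\cdot,\cdot,\cdot)\|_F^2=\frac{96}{kn}\sum_l\langle w^i,\mathrm{sh}_lw^i\rangle^4\le\frac Ck.$$
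By hypercontractivity, each of the $k$ summands of $\langle\nabla V_i,\nabla V_{i'}\rangle$ has second moment at most $C/k^2$. Summands at distance at least $2n$ are independent. So the sum has variance at most $Cn/k$.

Apply (T5) of Appendix E to $h(x)=\prod_i\chi(x_i-t_0)$, where $\chi$ is smooth, decreasing, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. This gives
$$\mathbb P[\max_iV_i\le t_0]\le\mathbb P[\max_iZ_i\le t_0+1]+CD^2\sqrt{n/k}\le k^{-c}.\qquad∎$$

### 3.4 Local Minima

In the middle regime, (3.2) controls the Hessian only at points with a flat spectrum. We therefore solve a modified equation that agrees with the true one at such points, and then prove that its solution has a flat spectrum.

We use the following form of the contraction principle.

**(★)** *Suppose $\|\Lambda^{-1}\|\le1$, the map $\Psi-\Lambda$ is $\frac12$-Lipschitz on the ball of radius $r$ about $w$, and $\|\Psi(w)\|\le r/2$. Then $\Psi$ has a zero within $2\|\Psi(w)\|$ of $w$.*

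It follows by iterating $x\mapsto x-\Lambda^{-1}\Psi(x)$.

**Lemma 3.4.** *The conclusion of Theorem 2.2(a) holds.*

**Proof.**

**Step 1: Splitting.** Let $\beta(x)=(|x|-\tau)_+^4$, and write
$$S=\sum_i\beta(\zeta_i)+R,\qquad R=\sum_iR_i,\qquad R_i=n^{-2}W_i-\beta(\zeta_i).$$
Each $R_i$ is an even $C^2$ function of $w$ that depends only on $b_i$. Note that
$$0\le12x^2-\beta''(x)\le\min\{12x^2,\,24\tau|x|\}.\tag{3.4}$$

Let $K\ge1$ be an absolute constant, fixed in Step 3. Let $\mathcal K=\{w\in\mathcal B:\|w\|_\flat\le K\}$, a symmetric convex set, and let $\pi$ be the Euclidean projection onto it. By (3.2) and (3.4),
$$\|\nabla^2R\|\le\eta:=CK\rho+k^{-c}\quad\text{on }\mathcal K.$$
So $G=\frac14(\nabla R)\circ\pi$ is odd and $\eta$-Lipschitz on $\mathbb R^n$. The hypothesis $\rho\le c$ makes $\eta$ as small as we need.

We also need to be able to delete terms from $R$. For every index set $\mathcal D$ with $|\mathcal D|\le36n^{5/4}$,
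$$\Big\|\sum_{i\in\mathcal D}\nabla^2R_i\Big\|\le k^{-c}\quad\text{on }\mathcal B.\tag{3.5}$$
To see this, take $w\in\mathcal B$ and a unit vector $e$. Let $M_i=\max\{|z_i(w)|,|z_i(e)|\}$, and let $L=C\log k$ be as in Lemma A.3. By (3.1) and (3.4), $|e^T\nabla^2R_i(w)e|$ is at most $CL^4/n^2$ if $M_i\le L$, and at most $C\tau M_i^2/n$ otherwise. By Lemma A.3 the total is at most $CL^4n^{-3/4}+C\tau\log^2k$.

**Step 2: The modified equation.** Define
$$\Psi(w)=w-\sum_i\xi_i(w)v_i-G(w),\qquad\xi_i(w)=\tfrac14\beta'(\zeta_i(w)).$$
On $\mathcal K$ we have $\Psi(w)=w-\frac14\nabla S(w)$.

Fix $j$ with $\ell_j\ge n/2$. Let $w_0=v_j/\|v_j\|^3$, whose norm lies between $1-o(1)$ and $2+o(1)$. Within distance $r$ of $w_0$ we have $\zeta_j=\|v_j\|^{-1}+O(r)$, and $|\zeta_i|\le2r+k^{-c}$ for $i\ne j$. By Proposition 3.1(i), for a small absolute constant $r$,
$$\Big\|\tfrac14\sum_i\beta''(\zeta_i(w))\,v_iv_i^T-3u_ju_j^T\Big\|\le\tfrac1{10}\qquad\text{when }\|w-w_0\|\le r.\tag{3.6}$$
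Moreover $J(w_0)=\{j\}$ and $w_0=\zeta_j(w_0)^3v_j$, so $\|\Psi(w_0)\|\le C\eta$. Apply (★) with $\Lambda=I-3u_ju_j^T$. It gives a zero $w_1$ of $\Psi$ with $\|w_1-w_0\|\le C\eta$.

**Step 3: The solution has a flat spectrum.** By Proposition 3.1(i), the vector $\xi(w_1)$ has at most $18n^{1/4}$ nonzero entries and $\ell^1$ norm at most $18^{3/2}<80$.

Let $\Xi$ be the deterministic set of vectors with at most $18n^{1/4}$ nonzero entries, all in $k^{-2}\mathbb Z$, and with $\ell^1$ norm at most $80$. Then $\log|\Xi|\le Cn^{1/4}\log k$.

Fix $\xi\in\Xi$. Let $\mathcal D$ be the set of indices at distance less than $n$ from its support. Define
$$G^\xi=\tfrac14\sum_{i\notin\mathcal D}(\nabla R_i)\circ\pi$$
if this map is $\frac12$-Lipschitz, and $G^\xi=0$ otherwise. Let $p^\xi$ be the unique solution of
$$p=\sum_i\xi_iv_i+G^\xi(p).$$

Let $g'$ be the part of $g$ that appears in the fragments indexed by the support of $\xi$. The map $G^\xi$ is odd and does not depend on $g'$. So, conditionally on the rest of $g$, the vector $p^\xi$ is an odd, $(160/\sqrt n)$-Lipschitz function of the standard Gaussian vector $g'$.

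For each $\omega$, the real and imaginary parts of $\widehat{p^\xi}(\omega)$ are thus centered and $160$-Lipschitz. Gaussian concentration bounds their fourth moments, so $\mathbb E\|p^\xi\|_\flat\le K-1$ for an absolute constant $K$. This bound does not depend on the choice of $\mathcal K$, and it fixes $K$.

The function $\|p^\xi\|_\flat$ is $160n^{-1/4}$-Lipschitz in $g'$. Hence
$$\mathbb P\big[\|p^\xi\|_\flat>K\big]\le e^{-c\sqrt n}.$$
A union bound gives $\|p^\xi\|_\flat\le K$ for all $\xi\in\Xi$, with high probability.

Now obtain $\xi\in\Xi$ by rounding the entries of $\xi(w_1)$ toward zero. By (3.5), $G^\xi$ is given by its first definition and is uniformly within $k^{-c}$ of $G$. So $w_1$ solves the equation for $p^\xi$ up to an error $k^{-c}$. Therefore $w_2=p^\xi$ satisfies $\|w_2-w_1\|\le k^{-c}$, and $w_2\in\mathcal K$.

**Step 4: Return to $F$.** Since $w_2\in\mathcal K$ and $\|F-S\|\le k^{-c}$, we have
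$$\|w_2-\tfrac14\nabla F(w_2)\|\le k^{-c},\qquad\|\tfrac14\nabla^2F(w_2)-3u_ju_j^T\|\le\tfrac15.$$
By (3.3), $\|F\|\le C\sqrt{\log k}$. So the second bound holds with $\frac14$ in place of $\frac15$ within distance $1/\log k$ of $w_2$. By (★), there is $w_3$ with $w_3=\frac14\nabla F(w_3)$ and $\|w_3-w_2\|\le k^{-c}$.

The point $q_j=\mathcal P_{\mathbb S}[w_3]$ is stationary and lies within $C\eta$ of $u_j$. Its depth is $\lambda=\|w_3\|^{-2}=(\ell_j/n)^2+O(\eta)$. Finally,
$$3H-\lambda I=\lambda\big(\tfrac14\nabla^2F(w_3)-I\big).$$
On unit vectors $e\perp q_j$ this form is at most $\lambda(\frac14+3\langle u_j,e\rangle^2-1)<0$. None of the events used depends on $j$. ∎

### 3.5 Absence of Stationary Points

**Lemma 3.5.** *The conclusion of Theorem 2.2(b) holds.*

**Proof.** The hypothesis implies $n^2\le k$. Write $u=u_j$ and condition on $b_j$. By Lemma A.1 we may assume $\|u\|_\flat\le C$. The vector
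$$h_0=\sum_{|i-j|\ge n}W_i(u,u,u,\cdot)\in\mathbb R^n$$
is a polynomial of degree four in the entries of $g$ outside $b_j$. Let $h$ be its projection onto $u^\perp$.

For a pair $(i,i')$ in this sum, write $c_{ww'}=\mathrm{Cov}(z_i(w),z_{i'}(w'))$. Wick's formula gives
$$\mathbb E\langle h_0,e\rangle^2=\sum_{i,i'}\big(6c_{uu}^3c_{ee}+18c_{uu}^2c_{ue}c_{eu}\big).$$
Since $\sum_{i,i'}c_{uu}^2\le k\|u\|_\flat^4+Cn^2\le Ck$, this is at most $Ck\|e\|^2$. Hypercontractivity then gives $\mathbb E\|h\|_\flat^4\le C(kn)^2$.

As $e$ runs over the standard basis, $\sum_ec_{ee}=\ell_i\mathbb 1_{i=i'}$ and $|\sum_ec_{ue}c_{eu}|\le1$. Hence
$$\mathbb E\|h\|^2\ge6n(k-3n)-Ck\ge kn.$$
Fix $\epsilon\in(0,1)$. By the Carbery–Wright and Markov inequalities, outside an event of probability $C\epsilon^{1/4}$,
$$\|h\|\ge\epsilon\sqrt{kn},\qquad\|h\|_\flat\le\epsilon^{-1}\sqrt{kn}.$$
Take $e=\mathcal P_{\mathbb S}[h]$. Then $e\perp u$ and $\|e\|_\flat\le\epsilon^{-2}$.

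The terms left out of $h_0$ are negligible in the direction $e$. Indeed $W_j(u,u,u,e)=0$, because $e\perp b_j$. For $0<|i-j|<n$, Lemma A.1 gives $|z_i(u)|\le C\log k$ and $|z_i(e)|\le2\sqrt n$, so $|W_i(u,u,u,e)|\le C\sqrt n\log^3k$. Therefore
$$F(u,u,u,e)\ge\epsilon\rho-k^{-c}.\tag{3.7}$$

Suppose $q$ is stationary, with depth $\lambda$ and $d=\|q-u\|\le1$. From $\lambda\langle q,u\rangle=F(q,q,q,u)$ and (3.3) we get $|\lambda|\le C(1+\rho)$. Thus
$$|F(q,q,q,e)|=|\lambda\langle q,e\rangle|\le C(1+\rho)d.$$
By (3.3) again,
$$|F(q,q,q,e)-F(u,u,u,e)|\le C(1+\rho\epsilon^{-2})d.$$
With (3.7), these give $d\ge c\epsilon^3\min\{\rho,1\}$ for large $k$. Take $\epsilon=Cr^{1/3}$. If this is at least $1$, the claim is trivial. ∎

## 4 Large Sample Concentration

**Lemma 4.1.** *Under (2.1), $\|F_\psi-F_\varphi\|\le Ck^{-1/4}$ with high probability. Hence Proposition 3.1, and with it all of Section 3, holds for $F_\psi$.*

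**Proof.** Condition on $g$, and let $T=A_0A_0^T/k$. By Lemma A.1 we may assume $\|T-I\|\le1/2$. Let $\tilde y_i$ be the columns of $(\theta kT)^{-1/2}Y$.

For a unit vector $q$, given the support of $x_0$, the variable $\langle\tilde y_i,q\rangle$ is a centered Gaussian. Its conditional variance is at most $1/\theta$, has mean $1$, and has second moment $1+\frac{1-\theta}\theta\|A^Tq\|_4^4$. Hence
$$\mathcal M(q):=\mathbb E\langle\tilde y_i,q\rangle^4=3+\tfrac{3(1-\theta)}\theta\|A^Tq\|_4^4\le\tfrac3\theta,\qquad\mathbb E\langle\tilde y_i,q\rangle^8\le\tfrac{105}{\theta^3}.$$

Let $\hat\Sigma$ and $\hat{\mathcal M}$ be the empirical second and fourth moments of the $\tilde y_i$. Columns at cyclic distance at least $2k$ are independent, so
$$\mathbb E\|\hat\Sigma-I\|_F^2\le\frac{Cn^2k}{m\theta},\qquad\mathbb E\|\hat{\mathcal M}-\mathcal M\|_F^2\le\frac{Cn^4k}{m\theta^3}.$$
Put $\nu=(1-\theta)k^{-9/4}$. By (2.1) and Markov's inequality, with probability $1-Ck^{-1/2}$ these two norms are at most $n\nu$ and $n^2\nu/\theta$.

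We have $-4m^2\psi(q)=\hat{\mathcal M}(Eq)$, where $E=T^{1/2}(T^{1/2}\hat\Sigma T^{1/2})^{-1/2}$. The inverse square root is Lipschitz in operator norm on matrices bounded below by $I/4$, so $\|E-I\|\le Cn\nu$. Thus $|-4m^2\psi(q)-\mathcal M(q)|\le Cn^2\nu/\theta$ on the sphere. Multiplying by $\frac{k^2\theta}{3n^2(1-\theta)}$ gives the claim. ∎

## 5 Discussions

**Constants.** Both thresholds are determined only up to constant factors. For Toeplitz matrices the analogous constant is a norm of the sine kernel [SV13]. The global threshold may involve a similar variational problem.

**Initialization.** Algorithm 1 needs one fragment to start. For independent components, known polynomial-time decompositions of fourth-order tensors stop near rank $n^2$; see the account in [TD26]. We do not know whether overlap makes it possible to find a first fragment efficiently from $F$ when $n\ll\sqrt k$.

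**Sample Complexity.** Condition (2.1) comes from a second-moment estimate and has not been optimized.

# Appendix

Appendix A collects elementary estimates. Appendix B deduces the main results. Appendices C and D complete the proof of Proposition 3.1, and Appendix E states the standard tools.

## A Basics

**Lemma A.1 (Fragments of a Generic Kernel).** *With high probability:*

*(a) $\|g\|_\infty\le C\sqrt{\log k}$, and $|\langle v_i,v_j\rangle-\mathbb 1_{i=j}\ell_j/n|\le Cn^{-1/2}\log k$ for all $i,j$.*

*(b) $T=A_0A_0^T/k$ satisfies $\|T-I\|\le C\sqrt{n/k}\,\log k$.*

*(c) $\|u_j\|_\flat\le C(\log k)^{1/4}$ for all $j$, and $\|u_j\|_\flat\le C$ for full fragments.*

**Proof.** (a) The first bound is the Gaussian tail bound. Each $\langle b_i,b_j\rangle$ is a quadratic polynomial with variance at most $2n$, so the second follows from (T2) and a union bound.

(b) The matrix $kT$ is Toeplitz with entries $\langle g,\mathrm{sh}_lg\rangle$. Therefore
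$$k\|T-I\|\le\sup_\omega\Big|\sum_{|l|<n}\big(\langle g,\mathrm{sh}_lg\rangle-k\mathbb 1_{l=0}\big)\cos2\pi l\omega\Big|.$$
The terms with $l\ge0$ are uncorrelated, so the sum has variance at most $Ckn$. The supremum is at most twice the maximum over a grid of $Cn$ points. Apply (T2).

(c) Write $\ell=\ell_j$. If $\ell\le C\log k$, use $\|u_j\|_\flat\le\ell^{1/4}$. Otherwise $\|b_j\|\ge\sqrt\ell/2$ with probability $1-k^{-10}$. The function $\|b_j\|_\flat$ is $\ell^{1/4}$-Lipschitz with mean at most $C\sqrt\ell$. So $\|u_j\|_\flat\le C(1+\ell^{-1/4}\sqrt{\log k})$ with probability $1-2k^{-10}$. ∎

**Proof of Proposition 3.1(i).** By (a) and Gershgorin's theorem, the Gram matrix of any $19n^{1/4}$ or fewer of the $v_j$ is within $Cn^{-1/4}\log k$ of its diagonal and has norm at most $2$. For such a set and $w\in\mathcal B$ we get $\sum\zeta_j(w)^2\le18$. Hence at most $18n^{1/4}$ indices can have $\zeta_j(w)^2>n^{-1/4}$. ∎

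**Lemma A.2 (Spectral Coordinates).** *Let $N=3n$. There is a linear map $\Phi$ from $\mathbb R^N$ to sequences supported on a fixed set of $N$ consecutive integers such that*
$$\|\Phi x\|\le\|x\|,\qquad\|\widehat{\Phi x}\|_\infty\le C\sqrt n\,\|x\|_\infty.$$
*Every $w\in\mathbb R^n$ equals $\Phi x$ for some $x$ with $\|x\|=\|w\|$ and $\|x\|_4\le CN^{-1/4}\|w\|_\flat$.*

**Proof.** The functions $h_l(t)=N^{-1/2}(\cos+\sin)(2\pi lt/N)$, $1\le l\le N$, are orthonormal on any $N$ consecutive integers. Let $\chi$ be the trapezoid that equals $1$ on $[1,n]$ and vanishes outside $(1-n,2n)$. Put $\Phi x=\chi\sum_lx_lh_l$.

Two summations by parts give $|\hat\chi(\omega)|\le Cn(1+n\,\mathrm{dist}(\omega,\mathbb Z))^{-2}$. Thus $\sum_l|\hat\chi(\omega+l/N)|\le Cn$, which gives the bound on $\widehat{\Phi x}$.

For $w\in\mathbb R^n$ take $x_l=\langle w,h_l\rangle$. Then $\Phi x=w$ and $|x_l|\le\sqrt{2/N}\,|\hat w(l/N)|$. Since $N\ge2n-1$, the average of $|\hat w(l/N)|^4$ is $\|w\|_\flat^4$. ∎

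A *scale* is a power of two $s\le N$. Order the entries of $x$ by decreasing modulus. Let the *piece* $x_{[s]}$ keep the entries of rank $s,\dots,2s-1$. Let $\alpha_s(x)$ be $\sqrt s$ times the modulus of the entry of rank $s$. Then $x=\sum_sx_{[s]}$, and
$$\|x_{[s]}\|\le\alpha_s,\qquad\|x_{[s]}\|_\infty\le\frac{\alpha_s}{\sqrt s},\qquad\sum_s\alpha_s^2\le2\|x\|^2,\qquad\alpha_s\le s^{1/4}\|x\|_4.\tag{A.1}$$
In particular $\sum_s\alpha_s\le C\sqrt{\log k}\,\|x\|$.

**Lemma A.3 (Energy of Large Coordinates).** *There is $L=C\log k$ such that, with high probability, for all $w^1,\dots,w^4\in\mathcal B$,*
$$\sum_{j:\,M_j>L}M_j^2\le Cn\log^2k,\qquad M_j=\max_i|z_j(w^i)|.$$

**Proof.** It suffices to treat one vector. For $x\in\mathbb R^N$, let $d(x)$ be the Euclidean distance from the sequence $(\langle g,\mathrm{sh}_j\Phi x\rangle)_j$ to the sequences bounded by $C\sqrt{\log k}$.

Suppose $x$ is $s$-sparse with $\|x\|_\infty\le s^{-1/2}$. The sequence has at most $k+N$ nonzero entries, each of variance at most $1$, so $\mathbb Ed(x)\le1$. Also $d(x)$ is Lipschitz in $g$ with constant $\|\widehat{\Phi x}\|_\infty\le C\sqrt{n/s}$.

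Since $d$ is convex, its maximum over such $x$ is attained at one of at most $(2N)^s$ sign patterns. Gaussian concentration and a union bound give $d(x)\le C\sqrt{n\log k}$ for all such $x$ and all scales.

Now sum over the pieces of $w=\Phi x$, using (A.1). We find that $(z_j(w))_j$ is a sequence bounded by $L/2$ plus a sequence $(z'_j)_j$ of norm at most $C\sqrt n\log k$. Wherever $|z_j(w)|>L$ we have $|z_j(w)|\le2|z'_j|$. ∎

## B Proof of the Main Theorems and Corollary

### B.1 Proof of the Main Theorems

Theorem 2.2 is Lemmas 3.4 and 3.5. The first statement of Theorem 2.1(a) is Lemma 3.2.

For a full fragment, $J(u_j)=\{j\}$, so (3.2) gives $F(u_j)\ge1-C\Delta-k^{-c}$. If $\Delta$ is small, a global minimizer therefore has depth at least $0.9$, and Lemma 3.2 applies. Otherwise the second statement of (a) is trivial.

Lemma 3.3 and Proposition 3.1(ii) give the tone in (b). For the last claim we may assume $\Delta\ge1$. A global minimizer $\bar q$ then has depth $\lambda\ge c\Delta$. Stationarity, (3.3) and Lemma A.1(c) give
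$$c\Delta\,|\langle\bar q,u_j\rangle|\le|F(\bar q,\bar q,\bar q,u_j)|\le C\big(1+\rho(\log k)^{1/4}\big).$$
Divide by $\Delta=\rho\sqrt{\log k}$. Lemma 4.1 transfers all of this to $\psi$. ∎

### B.2 Proof of the Corollary

Here $\eta=C\Delta+k^{-c}$ is small, so global minimizers have depth at least $0.9$.

For $\ell_j\ge n/2$, consider the spherical cap of a small fixed radius $r$ about $u_j$. On it, Proposition 3.1 gives
$$H=F(q,q,\cdot,\cdot)=\gamma\,u_ju_j^T+O(r^2+\eta),\qquad\gamma=\zeta_j(q)^2\|v_j\|^2\ge\tfrac15.$$
So $\Pi(q)=\mathcal P_{\mathbb S}[\nabla F(q)]$ equals $u_j+O(r^2+\eta)$. Its derivative $3(I-\Pi\Pi^T)H/\|Hq\|$ has norm $O(r^2+\eta)$. Thus $\Pi$ is a contraction of the cap into itself. Stationary points of positive depth are fixed by $\Pi$, so the only one in the cap is the $q_j$ of Theorem 2.2(a).

By Lemma 3.2, the input is $\pm q_{j_0}$ for some $j_0$ with $\ell_{j_0}\ge0.9n$. Assume the sign is positive. Deleting the first entry of $v_j$ and appending a zero gives $v_{j+1}$ up to an error $\|g\|_\infty/\sqrt n$. So each step starts in the next cap and converges to $q_{j+1}$. The same holds in the opposite direction.

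Since $F(q_j)=(\ell_j/n)^2+O(\eta)$, the visited indices form an interval $I$ that contains all full fragments, and $\ell_j\ge n/2$ throughout $I$.

Put $e_j=\mathbb 1_{j\in I}\,q_j-v_j$. Then $\|e_j\|\le C\rho+k^{-c}$ for full fragments, and $\|e_j\|\le3$ for the others. Each position is covered by at most $n$ fragments, and $\sum_j\mathrm{sh}_jv_j=\sqrt n\,g$. Hence
$$\Big\|\sum_{j\in I}\mathrm{sh}_jq_j-\sqrt n\,g\Big\|^2\le n\sum_j\|e_j\|^2\le nk(C\rho+k^{-c})^2+18n^2.$$
Since $\|g\|^2\ge k/2$ by Lemma A.1(b), normalizing gives the claim. ∎

## C Concentration for the Quartic Form

We first bound a Gaussian process that models one block of $n$ consecutive fragments. We then transfer the bound to $S$.

For $\mathbf w=(w^1,\dots,w^4)$ put
$$\Theta(\mathbf w)=\sum_{j=1}^n\mathrm{sh}_jw^1\otimes\dots\otimes\mathrm{sh}_jw^4,\qquad X(\mathbf w)=\langle\Gamma,\Theta(\mathbf w)\rangle,$$
where $\Gamma$ is an array of independent standard Gaussians on $\mathbb Z^4$. Define
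$$\mathcal W_1=\mathcal B^4,\quad\gamma_1=n\sqrt{\log k};\qquad\mathcal W_2=\{\mathbf w\in\mathcal B^4:\|w^1\|_\flat\le1\},\quad\gamma_2=n.$$

### C.1 The Gaussian Model

**Lemma C.1.** *For $a=1,2$,*
$$\mathbb E\sup_{\mathcal W_a}|X|\le C\gamma_a,\qquad\sup_{\mathcal W_a}\|\Theta\|_F\le C\gamma_a/\sqrt{\log k}.$$

**Proof.** We have
$$\|\Theta\|_F^2=\sum_{j,j'=1}^n\prod_i\langle\mathrm{sh}_jw^i,\mathrm{sh}_{j'}w^i\rangle.$$
This is at most $Cn^2$ on $\mathcal W_1$. By Cauchy–Schwarz it is at most $Cn^{3/2}$ on $\mathcal W_2$. This proves the second claim.

The summand is the Hadamard product of four Gram matrices. The last has norm at most $\|\hat w^4\|_\infty^2$. Schur's bound $\|B\circ B'\|\le\|B'\|\max_jB_{jj}$ for positive semidefinite matrices gives
$$\mathrm{Var}\,X(\mathbf w)\le n\,\|\hat w^4\|_\infty^2\prod_{i\le3}\|w^i\|^2.\tag{C.1}$$

**One pair of scales.** Write $\tilde X(x^1,\dots,x^4)=X(\Phi x^1,\dots,\Phi x^4)$. Fix unit vectors $x^1,x^2,x^3$, and take the supremum of $|\tilde X|$ over
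$$\|x^4\|\le1,\qquad\|x^4\|_\infty\le s^{-1/2}.\tag{C.2}$$
Apply (C.1) with $w^4$ running over the $N$ coordinate vectors that support the range of $\Phi$. It shows that the supremum has mean at most $\sqrt{Nn}$. By (C.1) and Lemma A.2, each variable in the supremum has variance at most $Cn^2/s$. So the supremum is at most $Cn(1+\sqrt{t/s})$ with probability $1-e^{-t}$.

Now take $\frac12$-nets of the unit spheres of all coordinate subspaces of dimension $\min\{2s',N\}$. Together they have at most $\exp(Cs'\log(eN/s'))$ points. Choose $t=C's'\log(eN/s')\ge C'\log N$ and take a union bound. By multilinearity, the following holds with probability at least $3/4$. For all scales $s'\le s$, all $2s'$-sparse $x^1,x^2,x^3$, and all $x^4$ satisfying (C.2),
$$|\tilde X|\le Cn\,\kappa(s',s)\prod_{i\le3}\|x^i\|,\qquad\kappa(s',s)=1+\sqrt{\tfrac{s'}s\log\tfrac{eN}{s'}}.\tag{C.3}$$
We may require the same for every ordering of the four arguments. By (T1), it suffices to bound $\sup|X|$ on this event.

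Write $w^i=\Phi x^i$ and expand each $x^i$ into pieces. Order the pieces $x^i_{[s]}$ by scale, breaking ties by $i$.

**The class $\mathcal W_1$.** Let $\alpha_s=\sum_i\alpha_s(x^i)$. Group the terms of the expansion by their last piece, of scale $s$.

Within a group, the terms whose other three scales are all at most $s/\log(eN)$ add up to a single value of $\tilde X$ on partial sums. Here $\kappa\le2$, so they contribute at most $Cn\alpha_s$.

Group the remaining terms by their second-to-last piece, of scale $s'\in(s/\log(eN),s]$. Each subgroup is again a single value of $\tilde X$, and now $\kappa\le2\sqrt{(s'/s)\log(eN)}$. By (A.1),
$$|X|\le Cn\sum_s\alpha_s+Cn\sqrt{\log k}\sum_{s'\le s}\sqrt{s'/s}\;\alpha_s\alpha_{s'}\le Cn\sqrt{\log k}.$$
The double sum is at most $C\sum_s\alpha_s^2$ because its weights decay geometrically.

**The class $\mathcal W_2$.** Fix a piece $x^1_{[s]}$. The terms whose other three scales are at most $s$ form one group. Group the rest by their last piece, which has some scale $s''>s$.

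There are at most $C\log(eN/s)$ groups. By (C.3), applied with $\kappa(s,s)$ or $\kappa(s'',s'')$, each contributes at most $Cn\,\alpha_s(x^1)\sqrt{\log(eN/s)}$. By (A.1) and Lemma A.2, $\alpha_s(x^1)\le C(s/N)^{1/4}$. Hence
$$|X|\le Cn\sum_s(s/N)^{1/4}\log^{3/2}(eN/s)\le Cn.\qquad∎$$

### C.2 Comparison with the Gaussian Model

**Lemma C.2.** *With high probability, for $a=1,2$ and all $\mathbf w\in\mathcal W_a$,*
$$\Big|S(\mathbf w)-\sum_{j:\,M_j>L}\prod_i\zeta_j(w^i)\Big|\le C\rho\,\gamma_a/n+k^{-c}.$$

**Proof.** Partition $\mathbb Z$ into blocks $I$ of $n$ consecutive indices, and put $W_I=\sum_{j\in I}W_j$. Here $W_j=0$ unless $-n<j<k$, so at most $Ck/n$ blocks matter. The even-numbered blocks are mutually independent, and so are the odd-numbered ones.

The kernel of $W_I(\mathbf w)$ is a restriction of a translate of $\Theta(\mathbf w)$. So, by (T2),
$$\|W_I(\mathbf w)-W_I(\mathbf w')\|_{L^2}\le\sqrt{24}\,d(\mathbf w,\mathbf w'),\qquad d(\mathbf w,\mathbf w')=\|\Theta(\mathbf w)-\Theta(\mathbf w')\|_F.\tag{C.4}$$

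**Truncation level.** Let
$$P_I=\sum_{j\in I,\,M_j>L}\prod_iz_j(w^i),\qquad E_I=\sum_{j\in I,\,M_j>L}M_j^2,$$
so that $|P_I|\le E_I^2$. By (3.1) and Lemma A.3, $|W_I-P_I|\le U/2$ for $U=CnL^4$.

Let $\phi$ be the projection of $\mathbb R$ onto $[-U,U]$. If $|P_I|\le U/2$, then $\phi(W_I)=W_I$. In every case $|W_I-P_I-\phi(W_I)|\le3U/2$. Therefore
$$|W_I-P_I-\phi(W_I)|\le3\min\{|P_I|,U\}\le3\sqrt U\,E_I.$$
Summing with Lemma A.3 gives
$$\Big|\sum_I(W_I-P_I)-\sum_I\phi(W_I)\Big|\le Cn^{3/2}\log^4k.\tag{C.5}$$
It remains to bound $\sum_I\phi(W_I)$. We have $\mathbb EW_I=0$ and $\|W_I\|_{L^2}\le Cn$, so (T2) shows that the mean of this sum is at most $1$ in modulus. Let $Z(\mathbf w)$ be the centered sum.

**Increments.** Let $d=d(\mathbf w,\mathbf w')$, and put
$$V=W_I(\mathbf w)-W_I(\mathbf w'),\qquad V'=\phi(W_I(\mathbf w))-\phi(W_I(\mathbf w')).$$
Then $|V'|\le\min\{|V|,2U\}$. For integers $p\ge2$, (C.4) and hypercontractivity give
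$$\mathbb E|V'|^p\le(2U)^{\frac{p-2}2}\,\mathbb E|V|^{\frac{p+2}2}\le(2U)^{\frac{p-2}2}(Cp^2d)^{\frac{p+2}2}\le C^pp!\,d^2\big(\sqrt{Ud}\big)^{p-2}.$$
Apply Bernstein's inequality to the even and odd blocks separately. With probability $1-4e^{-t}$,
$$|Z(\mathbf w)-Z(\mathbf w')|\le C\big(d\sqrt{tk/n}+t\sqrt{Ud}\big).\tag{C.6}$$

**Chaining.** Take a $k^{-10}$-net $\mathcal N\subset\mathcal W_a$ with $\log|\mathcal N|\le Cn\log k$. On the event of Lemma A.1, the function $\sum_I\phi(W_I)$ is $Ck^3$-Lipschitz on $\mathcal B^4$. So it suffices to bound it on $\mathcal N$.

Apply (T4) and Lemma C.1 to obtain sets $\mathcal N_p\subset\mathcal N$. We may take $\mathcal N_{p_1}=\mathcal N$ with $2^{p_1}\asymp n\log k$. Choose $p_0$ with $2^{p_0}\asymp\log k$.

Join $0$ to $\mathbf w\in\mathcal N$ through its nearest points in $\mathcal N_{p_0},\dots,\mathcal N_{p_1}$. The link lengths $d_p$ satisfy $\sum_p2^{p/2}d_p\le C\gamma_a$; the first link is controlled by the second claim of Lemma C.1. In particular $d_p\le C\gamma_a2^{-p/2}$.

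There are at most $2^{2^{p+1}}$ links at level $p$. Apply (C.6) to each with $t=C2^p$. With high probability,
$$\sup_{\mathcal N}|Z|\le C\gamma_a\sqrt{k/n}+C\sum_{p\le p_1}2^{3p/4}\sqrt{U\gamma_a}\le C\gamma_a\sqrt{k/n}+n^{7/4}\log^Ck.$$
Combine this with (C.5) and divide by $n^2$. ∎

**Proof of Proposition 3.1(iii) for $Q=S$.** Let $K=1+\min_i\|w^i\|_\flat$. If $K\ge\sqrt{\log k}$, apply Lemma C.2 with $a=1$. Otherwise divide the flattest argument by $K$, apply the lemma with $a=2$ (recall that $S$ is symmetric), and multiply by $K$.

In both cases we obtain (3.2) with $J(w^1)$ replaced by a set $J'$. Since $\tau\sqrt n>L\sqrt{\log k}$, this set satisfies
$$J(w^1)\subset J'\subset\{j:M_j>L\}.$$
Each index in $J'\setminus J(w^1)$ contributes at most $C\tau M_j^2/n$. By Lemma A.3 these contributions total at most $C\tau\log^2k\le k^{-c}$. ∎

## D Preconditioning

**Proof of Proposition 3.1(ii).** Define
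$$Q(w)=n^{-2}\Big(\|A_0^Tw\|_4^4-\frac3k\|A_0^Tw\|^4\Big),$$
so that $F_\varphi(q)=Q(T^{-1/2}q)$.

Let $w$ be a unit vector and $z=A_0^Tw$. We have $\sigma_j^2(w)=1$ for full fragments, and $\sigma_j^2(w)\le1$ for the $2n-2$ others. By Lemma A.3, the sum of $z_j^2$ over the others is at most $Cn\log^2k$. Hence
$$n^2S(w)=\|z\|_4^4-6\|z\|^2+3k+O(n\log^2k).$$
Subtracting, and using Lemma A.1(b),
$$n^2\big(Q(w)-S(w)\big)=-\frac3k\big(\|z\|^2-k\big)^2+O(n\log^2k)=O(n\log^2k).$$
Thus $\|Q-S\|\le k^{-c}$. Parts (i) and (iii) for $S$ now give $\|Q\|\le C(1+\Delta)$. Therefore
$$\|F_\varphi-Q\|\le C\|Q\|\,\|T-I\|\le C\sqrt{n/k}\,\log k+Cn^{-1}\log^{3/2}k\le k^{-c}.$$
This proves (ii), and (iii) for $F$ follows. ∎

## E Tools

**(T1) Gaussian processes** [LT91]. A $B$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2B^2}$. If a seminorm of a centered Gaussian vector is at most $t$ with probability $3/4$, its mean is at most $Ct$. If $D$ centered jointly Gaussian variables are pairwise at $L^2$ distance at least $\epsilon$, their maximum has mean at least $c\epsilon\sqrt{\log D}$ (Sudakov).

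**(T2) Gaussian polynomials** [Jan97]. The expected product of two Wick products of the same order is the permanent of the matrix of covariances between their factors. An element of the $d$-th Wiener chaos with kernel $\Theta$ has second moment at most $d!\,\|\Theta\|_F^2$. A polynomial $P$ of degree $d\le4$ satisfies $\|P\|_{L^p}\le p^{d/2}\|P\|_{L^2}$ for $p\ge2$ (hypercontractivity). Hence $\mathbb P[|P|>t\|P\|_{L^2}]\le C\exp(-ct^{2/d})$.

**(T3) Carbery–Wright inequality** [CW01]. A nonzero polynomial $P$ of degree $d$ in Gaussian variables satisfies $\mathbb P[|P|\le t\|P\|_{L^2}]\le Cd\,t^{1/d}$.

**(T4) Majorizing measures** [Tal14]. Let $X$ be a centered Gaussian process on a finite set $\mathcal N$, with $L^2$ distance $d$. There are nonempty sets $\mathcal N_p\subset\mathcal N$ with $|\mathcal N_p|\le2^{2^p}$ and
$$\sup_{\mathbf w\in\mathcal N}\sum_{p\ge0}2^{p/2}d(\mathbf w,\mathcal N_p)\le C\,\mathbb E\sup_{\mathcal N}X.$$

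**(T5) Normal approximation** (a consequence of [NP12, Theorem 6.1.2]). Let $V_1,\dots,V_D$ lie in the fourth Wiener chaos of a standard Gaussian vector. Let $Z$ be centered Gaussian with the same covariance. If $h\in C^2(\mathbb R^D)$ has all second partial derivatives bounded by $B$, then
$$|\mathbb Eh(V)-\mathbb Eh(Z)|\le CBD^2\max_{i,i'}\mathrm{Var}\big(\langle\nabla V_i,\nabla V_{i'}\rangle\big)^{1/2}.$$

**(T6) Bernstein's inequality.** Let $V_1,\dots,V_D$ be independent, with $\mathbb E|V_i|^p\le\frac{p!}2\sigma^2B^{p-2}$ for all integers $p\ge2$. With probability at least $1-2e^{-t}$,
$$\Big|\sum_i(V_i-\mathbb EV_i)\Big|\le C\big(\sigma\sqrt{Dt}+Bt\big).$$
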